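# Blockchain Mining against Larger Selfish Miners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Xu, Liu and Wang compute mining policies for a strategic miner who competes with a basic selfish miner and cannot see his private chain. We determine how far such policies can be improved when forks and private chains may be long. Let the strategic miner have hash power $a$, the honest miners $h$ in total, and each of $m$ basic selfish miners $b$. Suppose that $h<a$ and $h<b<a+h$. With unbounded private chains, and also in the limit of a large cap on their length, her optimal relative revenue is exactly $\min\{1,a/b\}$. The value is the same whether or not she sees the private chains. It is approached by a simple boycott under which uncapped selfish miners earn nothing, even when each of them is larger than she is. Conversely, if $a<h$, then uncapped selfish miners of any sizes keep a positive share against every policy. Over all divisions of the hash power, the infimum of the power needed to shut out $m$ uncapped basic selfish miners is therefore exactly $1/(2m+2)$. For one selfish miner this is $1/4$, whereas the known takeover strategy needs more than $1/3$. Throughout, the selfish miners follow their fixed rule, difficulty is constant, and there are no network delays.

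## I. Introduction

Proof-of-work blockchains are meant to pay each miner in proportion to his hash power [1]. Eyal and Sirer showed that a large enough miner earns more by hiding blocks and releasing them at the right moment [2]. Sapirshtein et al. computed nearly optimal policies of this kind with a Markov decision process (MDP) [3].

Bai et al. [4] studied several attackers at once. In their model a strategic miner, Alice, faces an honest miner, Henry, and an attacker who performs *basic selfish mining* (BSM). Alice cannot see the attacker's private chain, so her problem is a partially observable MDP (POMDP). They solve it numerically for private chains of at most two or three blocks and for short forks. They find her revenue close to that of a fully informed miner. For long private chains, their simulations of two BSM attackers show the largest miner taking almost everything.

Other provable ways of beating a selfish miner need Alice to be at least as large as he is. The piggyback strategy of Gal and Szabo [5] takes the whole chain, but Alice must outgrow everyone else by herself, which requires more than $1/3$ of the hash power. Insightful mining [6] uses a spy, and is proved to earn more than a selfish miner of equal size.

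This paper asks three questions. *1) How much can Alice earn when every rival is larger than she is? 2) What does she lose by not seeing the private chains? 3) How little hash power suffices to leave the rivals with nothing?* We use the BSM rules of [4], with $m$ rivals who each release their private chain when it reaches $N$ blocks. We remove the truncation of Alice's chain and of the fork length that [4] uses to keep the state space finite.

The answer to the first question rests on the fact that a rival's victory need not be final. After overriding the public chain, he goes back to hiding his blocks. If he is larger than Henry, the public chain eventually grows at Henry's speed only. An Alice who is also larger than Henry can then overtake it with her old branch, and Henry moves to her side. Together they are faster than the rival, so they catch him and race again. Alice may lose many of these races, but she needs to win only one.

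This policy uses public information only, and it meets an upper bound that holds for fully informed policies. That answers the second question in the same range of hash powers. For the third question we prove that being at least as large as Henry is necessary, whatever Alice knows.

Our results are as follows.

- **Optimal revenue.** Suppose that the rivals have equal power $b$, with $h<a$ and $h<b<a+h$. For $N=\infty$, and in the limit $N\to\infty$, the MDP and the POMDP both have value $\min\{1,a/b\}$ (Theorems 1 and 2). Against an uncapped rival with 49%, a miner with 26% can earn 53% of the blocks and leave him none.
- **The original selfish miner.** The same value holds against one Eyal–Sirer attacker in a smaller explicit region, provided that Alice can tell who mined each public block (Theorem 3).
- **Threshold.** If $a<h$ and $N$ is large or infinite, the rivals' revenue is bounded away from zero over all policies, for arbitrary rival powers (Theorem 4). At $N=\infty$, the infimum of the power that can shut out $m$ rivals, over all divisions of the remaining power, is $1/(2m+2)$ (Theorem 5).

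Section II describes the system and the boycott. Section III analyzes the boycott, and Section IV shows that it is optimal. Section V proves the lower bound. Section VI gives examples, Section VII discusses related work, and Section VIII concludes.

## II. Boycott Strategy

### A. System Description

The miners are Alice, Henry and $m\ge1$ rivals. Their hash powers $a$, $h$ and $b_1,\dots,b_m$ are positive and sum to 1. One block is found in each step. Its owner is drawn independently of the past, with probability equal to his or her hash power. All blocks have the same difficulty, and publication is instantaneous.

Let $P$ be the greatest height of a public block. The public blocks of height $P$ are the *public tips*, and there is a *tie* if there are several. Henry mines on a public tip and publishes at once. Ties may be broken by any rule that does not depend on the future. In particular, the tie-breaking parameters $\gamma$ and $\theta$ of [4] are arbitrary.

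Alice may mine on any public block or any block of her own, and she may publish her blocks at any time. Her policy is *informed* if it may depend on the entire past, as in the MDP. It is *blind* if it depends only on her own blocks and on what has been published, without the names of the other owners, as in the POMDP. She cannot mine on a rival's unpublished block.

### B. Release Rules of the Rivals

Rival $i$ mines on a block of height $B_i\ge P$, and his *lead* is $x_i=B_i-P$. With lead 0 he mines on a public tip. With a positive lead he mines on his last unpublished block. Fix a cap $N\in\{2,3,\dots\}\cup\{\infty\}$. The BSM rules are these.

- *(Own block)* He keeps a new block private, with two exceptions. If he found it with lead 0 during a tie, he publishes it. If it is his $N$th unpublished block, he publishes all $N$; we call this a *cap release*.
- *(Reaction)* Whenever $P$ increases, he compares $B_i$ with the new value of $P$. If $B_i<P$, he discards his unpublished blocks and moves to a public tip. If $B_i\in\{P,P+1\}$, he publishes all his unpublished blocks. Otherwise he waits.

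The reaction rule is applied until nothing changes. This produces the chain reactions described in [4]. We use three consequences of the rules.

- **(F1)** In a step that ends with public height $P'$, the height $B_i$ becomes $\max\{B_i+\mathbf 1[i\text{ found the block}],\,P'\}$.
- **(F2)** A chain reaction raises $P$ by at most $m$. Each iteration raises it by one and uses up some rival's unpublished blocks.
- **(F3)** If Henry finds $m+1$ blocks in a row and Alice publishes no public tip, one of these steps ends without a tie. Each tie uses up some rival's unpublished blocks.

### C. Boycott Mode

Alice mines on one block, her *tip*, of height $F$. She is *in front* if her tip is the only public tip. The *boycott* with parameter $q\in[0,1]$ has three rules.

1. A block that she finds becomes her tip. If then $F>P$, she publishes her chain.
2. Suppose that she was in front before a step, did not find the block, and sees exactly one block published in that step. Then she makes that block her tip with probability $q$.
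3. If someone else publishes a chain of $N$ new blocks in one step, she moves to a public tip at the end of the step.

In all other cases she stays on her tip, however far behind she is.

The policy is blind, and $F\le P$ at the end of every step. Rule 3 applies exactly at cap releases, so it is void when $N=\infty$. The block in rule 2 is always Henry's, because without a tie a rival who finds a block publishes either nothing or $N\ge2$ blocks. By (F1) and (F2), a step without a cap release raises $P$ and each $B_i$ by at most $m+1$.

## III. Stationary Analysis of the Boycott

### A. Definition

**Definition 1 (Relative revenue).** Let $\mathcal C_t$ be a longest chain, published or not, after $t$ steps. Let $\hat R_a$ be the upper limit of the expected fraction of Alice's blocks in $\mathcal C_t$. Let $\hat R_b$ be the lower limit of the expected fraction of the rivals' blocks.

Counting unpublished chains ensures that Alice gets no credit for blocks that a hidden longer chain excludes.

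**Definition 2 (Round).** The system is in *consensus* if Alice's tip is the only public tip and all leads are 0. A *round* runs from one consensus to the next.

When rounds are independent and identically distributed with finite mean length, the renewal-reward theorem shows that both limits exist. They are then ratios of expected numbers of valid blocks per round, as in [4].

In this section Alice uses the boycott, and we assume
$$b_1=\dots=b_m=b,\qquad h<a,\qquad h<b<a+h. \tag{1}$$
Put
$$\lambda=\frac{qh}{a-h+2(1-q)h},\qquad v(q)=a+\lambda(a-h). \tag{2}$$
The function $v$ is continuous, with $v(0)=a$ and $v(1)=a+h$. Fix $q$ such that $v=v(q)>b$. Constants below may depend on $a,b,h,m,q$, but not on $N$ or on the state.

### B. Speed of Alice's Chain

Let $d=0$ if Alice is in front, and $d=P-F+1$ otherwise. Let $G=F-\lambda d$. Call a step *close* if some rival has lead at most 2 just before it.

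**Lemma 1.** *Let $N=\infty$. In every step, the conditional mean increase of $G$ is at most $v$. It equals $v$ if the step is not close.*

*Proof:* Suppose that Alice is in front. Her own block raises $G$ by at most 1. A rival's block stays private and does not change $G$. If Henry finds the block and no rival publishes, then $G$ rises by 1 with probability $q$ and otherwise falls by $2\lambda$. If a rival does publish, $G$ falls by at least $2\lambda$. The mean increase is at most $a+h\big(q-2\lambda(1-q)\big)$.

Suppose that she is not in front. Her block raises $F$ by 1 and lowers $d$ by at most 1. Henry's block raises $d$ by at least 1, and a rival's block does not lower $d$. The mean increase is at most $a(1+\lambda)-h\lambda$.

Both bounds equal $v$ by (2). In a step that is not close no rival publishes, so every estimate is an equality. ∎

The next lemma shows that the rivals stop interfering when they are left alone. Put $\rho=h/b<1$.

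**Lemma 2.** *Let $N=\infty$. There is a constant $C_0$ with the following property. From any state in which all leads are at least $x\ge0$, the expected number of close steps up to and including Alice's next publication is at most $C_0\rho^{x}$.*

*Proof:* It suffices to count all close steps in the process in which Alice never publishes. Until a close step occurs, each lead rises by one with probability $b$ and falls by one with probability $h$. By the gambler's ruin formula, a close step ever occurs with probability at most $m\rho^{x-2}$.

Choose $x_0\ge3$ with $m\rho^{x_0-2}\le1/2$, and let $J=m+1+mx_0$. From any state, consider the event that Henry finds blocks until there is no tie, and then each rival finds $x_0$ blocks. By (F3) it takes at most $J$ steps, so it has probability at least $h^J$. It leaves all leads at least $x_0$.

Thus, from any state, with probability at least $h^J/2$ there is no close step after the next $J$ steps. Start such a trial at each close step not covered by an earlier trial. The expected number of close steps is then at most $2Jh^{-J}$ from any state. Multiplying by $m\rho^{x-2}$ proves the lemma. ∎

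### C. Return to Consensus

Let $y=\min_iB_i-F\ge0$ be Alice's distance from the lowest rival.

**Lemma 3.** *There are constants $K$ and $C_1$ such that, for every $N$ and from any state, the first time $\sigma\ge0$ with $y\le K$ satisfies $\mathbb E\sigma\le C_1(1+y_0)$.*

*Proof:* A cap release sets $y$ to 0, and until the first one the process agrees with the process for $N=\infty$. So we may assume $N=\infty$.

Let $j$ be a lowest rival at time 0, and let
$$W=B_j-G=B_j-F+\lambda d\ge0 .$$
Then $W_0\le y_0+\lambda(y_0+1)$. Put $\delta=v-b\in(0,1)$. In a step that is not close, $B_j$ has mean increase $b$, so $W$ has mean increase $-\delta$ by Lemma 1. In any step, $W$ increases by at most $w=m+1+\lambda(m+2)$. If $X_n$ is the number of close steps among the first $\sigma\wedge n$, it follows that
$$0\le W_0-\delta\,\mathbb E[\sigma\wedge n]+(w+1)\,\mathbb EX_n. \tag{3}$$

Suppose that Alice publishes in a step $t<\sigma$. At the end of this step $y>K$, and $P\le F+m$ by (F2). Hence all leads are at least $K-m$. Applying Lemma 2 at time 0 and after each such publication gives
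$$\mathbb EX_n\le C_0+C_0\rho^{K-m}\,\mathbb E[\sigma\wedge n].$$
Choose an integer $K\ge m$ with $(w+1)C_0\rho^{K-m}\le\delta/2$. Then (3) gives
$$\mathbb E[\sigma\wedge n]\le\frac2\delta\big(W_0+(w+1)C_0\big),$$
and we let $n\to\infty$. ∎

Catching the lowest rival is not enough, because Alice must pass all rivals at once. However, each time she passes one, he moves up to her height, and this draws the rivals together. We measure their dispersion by
$$S=\max_iB_i-\min_iB_i,\qquad Q=\sum_{i<j}(B_i-B_j)^2 .$$

**Lemma 4.** *There is a constant $C_2$ such that, for every $N$ and from any state, the first time $\tau\ge1$ of consensus satisfies $\mathbb E\tau\le C_2(1+y_0+Q_0)$.*

*Proof:* Divide the time after $\sigma$ into *cycles*. A cycle begins with $y\le K$, runs for $K+1$ steps, and then continues, if necessary, until $y\le K$ again. A step raises $y$ by at most $m+1$. By Lemma 3, the conditional mean length of a cycle is at most a constant $\ell$.

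By (F1), each step changes $Q$ in two stages. First, one rival may gain a block. The mean increase of $Q$ in this stage is $m(m-1)b\le m$. Second, all heights below the new $P$ are lifted to it. Lifting increases no distance $|B_i-B_j|$.

With probability $a^{K+1}$, Alice finds the first $K+1$ blocks of a cycle. The lowest rival is then lifted by at least one, and no rival finds a block. If $S\ge1$, lifting therefore lowers $Q$ by at least $S^2-(S-1)^2\ge S$. Optional stopping and Fatou's lemma give
$$\mathbb E[Q_{\rm end}\mid\text{start of the cycle}]\le Q_{\rm start}+m\ell-a^{K+1}S_{\rm start}. \tag{4}$$

Let $S^*=\lceil(m\ell+1)a^{-K-1}\rceil$ and $L=K+S^*+1$. Call a cycle *tight* if it begins with $S\le S^*$. If Alice finds the $L$ blocks that follow the beginning of a tight cycle, she passes every rival and consensus is reached. Start such a trial at each tight cycle whose beginning is not covered by an earlier trial. Each trial succeeds with probability $a^L$. So the expected number of tight cycles that begin before $\tau$ is at most $La^{-L}$.

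Let $\nu$ be the number of all cycles that begin before $\tau$. The term $m\ell-a^{K+1}S_{\rm start}$ is at most $m\ell$ for a tight cycle and at most $-1$ for any other. Summing (4) over the first $\nu\wedge n$ cycles gives
$$0\le\mathbb EQ_\sigma-\mathbb E[\nu\wedge n]+(m\ell+1)La^{-L}.$$
This bounds $\mathbb E\nu$. Finally, $\mathbb EQ_\sigma\le Q_0+m\,\mathbb E\sigma$ and $\mathbb E\tau\le\mathbb E\sigma+\ell\,\mathbb E\nu$. Lemma 3 completes the proof. ∎

### D. Revenue

**Theorem 1.** *Assume (1), and let Alice use the boycott with $v(q)>b$.*

1. *For $N=\infty$, rounds have finite mean length, $\hat R_b=0$, and $\hat R_a\ge a/v(q)$.*
2. *As $N\to\infty$, both revenues converge to their values at $N=\infty$.*
3. *For $N=\infty$, suppose that Alice starts with an arbitrary public block as her tip. After a time of finite mean, all miners agree on a chain that extends this block and contains none of its present descendants.*

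Part 3 says that Alice can reverse any number of confirmations with probability one.

*Proof:* Under the boycott, the heights and publications in a round do not depend on how ties are broken. Rounds are therefore independent and identically distributed in length and in height gained. By Lemma 4 they have finite mean length for every $N$.

Let $N=\infty$. Alice's chain contains every block that she finds and gains no block of a rival. At consensus it is everybody's chain. This proves $\hat R_b=0$, and together with Lemma 4 it proves part 3.

Consider a round of length $\tau$ that starts at height 0. By Wald's identity, Alice finds $a\,\mathbb E\tau$ blocks in it on average. Since $d=0$ at both ends, Lemma 1 and optional stopping give
$$\mathbb EF_\tau=\mathbb EG_\tau\le v\,\mathbb E\tau .$$
Hence $\hat R_a=a\,\mathbb E\tau/\mathbb EF_\tau\ge a/v$.

For part 2, run one round with cap $N$ and one without a cap, using the same randomness. Call their lengths $\tau_N$ and $\tau$. The two agree for the first $n=N-1$ steps, so they coincide unless $\tau>n$. The rounds that differ thus contain, in the long run, at most $\mathbb E[\tau_N;\tau>n]$ and $\mathbb E[\tau;\tau>n]$ blocks per round. The second quantity tends to 0, so it suffices to show that the first does. By Lemma 4,
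$$\mathbb E[\tau_N;\tau>n]\le\mathbb E\big[n+C_2(1+y_n+Q_n);\,\tau>n\big], \tag{5}$$
where the right side refers to the uncapped process. On this event, $y_n\le n<\tau$.

Let $M_{ij}(k)$ be the number of blocks found by rival $i$ in the first $k$ steps minus the number found by rival $j$. Suppose that $B_i>B_j$ at time $n$, and let $k$ be the last earlier time with $B_i\le B_j$. Rival $i$ is not lifted after time $k$, so at time $n$ we have $B_i-B_j\le M_{ij}(n)-M_{ij}(k)$. On the event $\tau>n$ this gives
$$Q_n\le4\sum_{i<j}\max_{k\le\tau}M_{ij}(k)^2 .$$
Each $M_{ij}$ is a martingale with increments bounded by 1. By Doob's inequality, each maximum has mean at most $4\,\mathbb E\tau$. Dominated convergence now shows that (5) tends to 0. ∎

## IV. Optimality of the Boycott

### A. Values of the MDP and the POMDP

Let $V_{\rm MDP}(N)$ and $V_{\rm POMDP}(N)$ be the suprema of $\hat R_a$ over informed and blind policies, respectively.

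**Lemma 5.** *For all hash powers, every $N$, every informed policy and every $i$,*
$$\hat R_a\le\frac a{b_i},\qquad\hat R_b\ge1-\frac{a+h}{b_i}.$$

*Proof:* By (F1), the length of $\mathcal C_t$ is at least the number of blocks found by rival $i$. Almost surely this is $b_it+o(t)$, while Alice finds $at+o(t)$ blocks and Henry finds $ht+o(t)$. Both bounds follow by bounded convergence. ∎

**Theorem 2.** *Assume (1). Then*
$$V_{\rm POMDP}(\infty)=V_{\rm MDP}(\infty)=\min\{1,a/b\},$$
*and both $V_{\rm POMDP}(N)$ and $V_{\rm MDP}(N)$ converge to this value as $N\to\infty$.*

*Proof:* Lemma 5 gives the upper bound for every $N$. We have $v(0)=a$ and $v(1)=a+h>\max\{a,b\}$. So we can choose $q$ with $v(q)$ above $\max\{a,b\}$ and arbitrarily close to it. Theorem 1 then gives the lower bound. ∎

When $a<b$, Alice should thus accept just enough of Henry's blocks to keep pace with a rival.

### B. A Rival Who Matches Every Block

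The original selfish miner [2], called SM1 in [3], has one more rule than an uncapped BSM rival. When $P$ increases and his lead is still at least 2, he publishes his blocks up to height $P$. In a tie, Henry mines on the attacker's tip with probability $\gamma$. This takes part of Henry's help away from Alice.

**Theorem 3.** *Let there be one rival, of power $b$, who uses SM1 with $\gamma<1$. Suppose that Alice can tell who mined each public block, that $h<a$, and that*
$$h<b<v(1-\gamma)=a+\frac{(1-\gamma)h(a-h)}{a-h+2\gamma h}.$$
*Then the supremum of $\hat R_a$ is $\min\{1,a/b\}$. It is approached by policies that do not see unpublished blocks and give $\hat R_b=0$.*

*Proof:* Facts (F1) and (F2) still hold, and so does Lemma 5. Choose $q\le1-\gamma$ with $v(q)$ slightly above $\max\{a,b\}$.

Now say that Alice is in front whenever her tip is a public tip, tied or not. When she is in front, Henry mines on her tip with a probability $p\in\{1,1-\gamma\}$ that she knows. Replace rule 2 by the following. If Henry extends her tip and his block is a public tip at the end of the step, she moves to it with probability $q/p$.

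Given that she is in front and Henry finds the block, she moves with probability at most $q$, with equality if the step is not close. If she does not move, then $d\ge2$. A rival's block cannot raise $G$, and leaves it unchanged if the step is not close. The other cases are as before, so Lemma 1 holds.

In Lemma 2, use the event that the rival finds $x_0+1$ blocks in a row, which gives him lead at least $x_0$ from any state. This replaces the only use of (F3). Lemmas 3 and 4 and part 1 of Theorem 1 then follow with the same proofs. ∎

## V. Lower Bound on the Hash Power

### A. Alice Smaller than Henry

An informed Alice might try to do without Henry's help at the critical moment. She could wait at a safe distance below a rival until a lucky run of hidden blocks carries her past him. We show that this cannot work reliably when $a<h$, because Henry has a comparable chance of triggering the rival first.

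**Theorem 4.** *Let $a<h$, let $b_1,\dots,b_m$ be arbitrary, and put $b=\max_ib_i$. There are constants $c>0$ and $N_0$ such that, for $N_0\le N\le\infty$ and every informed policy,*
$$\hat R_b\ge c,\qquad\hat R_a\le\frac{a-c}{b}.$$

*Proof:* Alice's *reserve* $r$ is the amount by which her highest block exceeds $P$, or 0 if it does not. Her own block raises $r$ by at most one. Henry's block lowers a positive $r$ by at least one, and nothing else raises it. So $r$ is dominated by a reflected random walk, and $\Pr(r=0)\ge1-a/h$ at every fixed time.

*Step 1: openings.* Divide time into windows of $D=5m+2$ steps. Consider the event that a window begins with $r=0$ and continues as follows.

- Henry finds at least one block, and goes on until a step ends without a tie.
- Each rival then finds four blocks.
- Alice then finds a block $Z$.

After Henry's first block, all of Alice's blocks lie below $P$. So (F3) applies, and the event fits in the window. Its probability is at least
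$$c_1=(1-a/h)\min\{a,h,b_1,\dots,b_m\}^{D}.$$
Call the event an *opening* if it includes no cap release. There are at most $t/N$ cap releases in $t$ steps. Hence the expected number of openings by time $t$ is at least $c_1\lfloor t/D\rfloor-t/N$.

Fix an opening, and let $n=P+1$ just before $Z$ is found. Each rival has an unpublished block of height $n$. Color these $m$ blocks and all their descendants red. A chain that ends in a red block has a rival's block at height $n$. It does not contain $Z$, because $Z$ has height at most $n$ and was found after that block.

Say that the opening *succeeds* if $\mathcal C_t$ ends in a red block at all later times. We will show that this has conditional probability at least a constant $c_2>0$.

*Step 2: a potential.* For each $i$, choose $z_i<1$ and $u_i>1$ such that
$$0<z_i<h/b_i,\qquad u_iz_i\ge1,\qquad b_i(z_i-1)+a(u_i-1)+h\Big(\frac1{u_iz_i}-1\Big)\le0. \tag{6}$$
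If $b_i>a$, take $a/b_i<z_i<\min\{1,h/b_i\}$ and $u_i=1/z_i$. The last expression is then $(1-z_i)(a/z_i-b_i)<0$. If $b_i\le a$, take $u_i=\sqrt{h/a}$ and $z_i$ close to 1. The expression is then close to $-(\sqrt h-\sqrt a)^2<0$.

Put $\kappa_i=(1-z_i)(h/z_i-b_i)>0$ and $A_i=\max\{u_i,\,1+a(u_i-1)/\kappa_i\}$. Define
$$f=\sum_if_i,\qquad f_i=z_i^{x_i}\big(u_i^{\,r}-A_i\big).$$
Then $f\ge-A$, where $A=\sum_iA_i$. When $Z$ has just been found, $r\le1$, and so $f\le0$.

Let $T=P+r$. Until a rival publishes, $T$ is the greatest height of a block that is not red. Initially $\min_iB_i-T\ge3$, and this difference falls by at most one per step. Stop at the first step $\zeta$ in which it reaches 2 or a rival finds his $N$th unpublished block. Evaluate $f_\zeta$ before Alice or a rival publishes in that step. Before this moment, no rival publishes or discards a block.

We check that the stopped process $f$ is a supermartingale. A publication by Alice that raises $P$ by $k$ replaces $(x_i,r)$ by $(x_i-k,r-k)$. This does not raise $f_i$, since $u_iz_i\ge1$ and $z_i<1$. A block of rival $i$ raises $x_i$ by one. A block of Alice raises $r$ by at most one. A block of Henry replaces $(x_i,r)$ by $(x_i-1,\max\{r-1,0\})$.

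If $r\ge1$, the term $z_i^{x_i}u_i^r$ has nonpositive mean increase by (6). The term $-A_iz_i^{x_i}$ has mean increase $-A_i\kappa_iz_i^{x_i}<0$. If $r=0$, the mean increase of $f_i$ is at most
$$z_i^{x_i}\big(a(u_i-1)-(A_i-1)\kappa_i\big)\le0 .$$
So $f$ is a supermartingale that is bounded below. Hence $\mathbb Ef_\zeta\le0$, where $f_\zeta$ denotes the limit if $\zeta=\infty$.

Let $\eta=\frac12\min_iu_i^{-2}$, and choose an integer $\Lambda$ with $\sum_iA_iz_i^{\Lambda}\le\eta$. Call the stop *bad* if $\min_iB_i-T=2$ and all leads exceed $\Lambda$. At a bad stop, a lowest rival $j$ has $r=x_j-2$. Therefore
$$f_\zeta\ge(u_jz_j)^{x_j}u_j^{-2}-\eta\ge\eta .$$
Since $f\ge-A$ and $\mathbb Ef_\zeta\le0$, there is no bad stop with probability at least $\eta/(\eta+A)$.

*Step 3: success.* Call a state *red* if $P$ exceeds the height of every block that is not red. If there is no bad stop, one of three cases occurs.

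- If $\zeta=\infty$, the rivals stay above $T$ forever, and the opening succeeds.
- If the stop is a cap release, that release produces a red state.
- Otherwise $T=\min_iB_i-2$, and the least lead is at most $\Lambda$. With probability at least $h^\Lambda$, Henry finds every block until $P=\min_iB_i-1$. Alice's existing blocks are too low to trigger a rival earlier. A lowest rival then publishes, which produces a red state.

In a red state, Henry and all rivals mine on red blocks. Consider the gap between $P$ and the highest block that is not red. While it is positive, Henry's blocks raise it by at least one, Alice's blocks lower it by at most one, and nothing else lowers it. By the gambler's ruin formula, it stays positive forever with probability at least $1-a/h$. In all these cases the longest chain ends in a red block throughout. So we may take
$$c_2=\frac{\eta}{\eta+A}\,h^\Lambda\Big(1-\frac ah\Big).$$

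*Step 4: counting.* Let $N_0=\lceil2D/c_1\rceil$ and $c=c_1c_2/(2D)$. For $N\ge N_0$, the expected number of successful openings by time $t$ is at least $ct-1$. Different openings have different heights $n$ and different blocks $Z$. So, on average, $\mathcal C_t$ contains at least $ct-1$ blocks of the rivals and at most $(a-c)t+1$ blocks of Alice. Its length is at most $t$, and almost surely at least $bt-o(t)$. Both claims follow. ∎

### B. The Threshold

**Definition 3 (Shut-out).** Let $N=\infty$. Alice can *shut out* the rivals if the infimum of $\hat R_b$ over her informed policies is 0.

**Theorem 5.** *Let there be $m$ uncapped BSM rivals, of arbitrary powers. If Alice can shut them out, then $a\ge1/(2m+2)$. Conversely, there are divisions of the hash power with $a$ arbitrarily close to $1/(2m+2)$ in which Alice is smaller than every rival, and a blind policy gives $\hat R_b=0$ and $\hat R_a>1/2$.*

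*Proof:* A shut-out requires $a\ge h$ by Theorem 4, and $b_i\le a+h$ for every $i$ by Lemma 5. Hence
$$1=a+h+\sum_ib_i\le(m+1)(a+h)\le(2m+2)a .$$
For the converse, take $h=1/(2m+2)$, $a=h+m\varepsilon$ and $b_i=b=2h-\varepsilon$, with $0<\varepsilon<h/(m+1)$. These powers sum to 1 and satisfy (1), and $1/2<a/b<1$. Apply Theorem 1 with $v(q)$ close to $b$. ∎

## VI. Evaluation

The numbers in this section come from exact formulas, not from simulation.

As a benchmark, let Alice mine honestly against one uncapped rival with $b<1/2$. She prefers her own block in a tie, and Henry breaks ties uniformly. A round then adds one block with probability $1-b$, and two blocks with probability $b(1-b)$. With probability $b^2$ it adds $2+b/(1-2b)$ blocks on average. Alice's expected number of valid blocks is $a+ba(2a+h/2)+bha$. Her revenue is therefore
$$\frac{a\,\big(1+b(2a+3h/2)\big)}{1+b+b^3/(1-2b)}.$$

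**Observation 1.** *Against a larger uncapped rival, the optimal revenue can be ten times the honest revenue.*

| Alice | Rival | Henry | Honest mining | Optimum (Theorem 2) |
|---|---|---|---|---|
| 26% | 49% | 25% | 5.1% | 53.1% |
| 30% | 45% | 25% | 18.3% | 66.7% |
| 35% | 40% | 25% | 29.1% | 87.5% |
| 38% | 42% | 20% | 29.2% | 90.5% |

The piggyback strategy [5] applies to none of these rows. The last row also satisfies Theorem 3 with $\gamma=1/2$, since there $v(1/2)>0.427$.

**Observation 2.** *With uncapped rivals, the smallest attacker can take almost the whole chain.*

Take eight rivals with 10.5% each, Henry with 6%, and Alice with 10%. Condition (1) holds, so Alice's optimal revenue is $20/21\approx95.2\%$, and the boycott leaves the rivals nothing.

## VII. Related Work

*One attacker.* Selfish mining is due to Eyal and Sirer [2]. Optimal policies and thresholds against honest opponents are computed in [3], and more recently in [10]. The counting argument in Lemma 5 is of the same kind as the upper bound in [3]. Staying on a branch that has fallen behind is the trail-stubbornness of Nayak et al. [7], and it also appears in [3] and [8]. Refusing to build on chosen blocks goes back at least to Miller's feather-forking [9]. The boycott uses both ideas with no limit on the deficit. Against honest opponents, a minority miner who did this would eventually fall behind for good.

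*Multiple attackers.* Bai et al. [4] give the BSM rules, the chain reactions and the MDP and POMDP formulations that we use. Theorem 2 shows that the closeness of the two values, which they observe for short chains, is an equality for unbounded chains under (1). Marmolejo-Cossío et al. [11] analyze games among miners whose private chains have at most two blocks. Perešíni et al. [12] simulate several selfish miners, and Hou et al. [13] learn responses to a selfish miner by reinforcement learning.

*Counterstrategies.* The closest results are [5] and [6]. Gal and Szabo [5] exploit the slowdown that a selfish miner causes. Their pool mines alone and wins if it is faster than the chain built by all the others, so it must be larger than both the selfish miner and the honest miners. We use the same slowdown, but Alice has to outrun only the *public* chain by herself.

Zhang et al. [6] let a pool with a spy support the honest chain while the selfish pool leads. They prove that it earns more than a selfish pool of equal power. Their experiments indicate that it can do so with less power, and that staying on an overridden branch for a while is useful. Our results give the exact optimum in the regions stated, need no spy, and come with a matching lower bound on the hash power. Detective mining [14] and stowaway mining [15] mine on the attacker's hidden blocks, which our model excludes.

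The proofs use two standard tools, the gambler's ruin estimate, as in [1], and drift arguments in the manner of Foster [16].

## VIII. Conclusion

Suppose that private chains are unbounded and the BSM rivals are equal, and that Alice and each rival are larger than Henry. If Alice and Henry together outweigh one rival, she can exclude all the rivals without seeing their chains. Her optimal revenue is then $\min\{1,a/b\}$. If she is smaller than Henry, no policy excludes them. Together these results give the threshold $1/(2m+2)$.

The results have limits. The boycott causes deep reorganizations and assumes that the rivals do not adapt. Our bounds on the round length grow very fast with $m$. We prove convergence in $N$ without a rate, so we claim no improvement for the caps $N=2,3$ used in the POMDP experiments of [4]. We have not determined the optimal revenue for $a\le h$, for rivals no larger than Henry, or for several unequal rivals.
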